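\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,stmaryrd}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Vectop}{\mathbf{Vect}^{\mathrm{op}}}
\newcommand{\Syn}{\mathsf{Syn}_{\mu\nu}}
\newcommand{\CT}{\mathsf C}
\newcommand{\LT}{\mathsf L}
\newcommand{\TT}{\mathsf T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\Copow}{\mathsf{Copow}}
\newcommand{\Fam}{\mathsf{Fam}}
\newcommand{\Kar}{\mathsf{Kar}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\real}{\mathsf{real}}
\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\node}{\mathsf{node}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\cons}{\mathbin{::}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\Get}{\mathsf{get}}
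\newcommand{\Put}{\mathsf{put}}
\newcommand{\Next}{\mathsf{next}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\dflt}{\mathsf{dflt}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\To}{\Rightarrow}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Ddep}{\overleftarrow{\mathcal D}_{\mathrm{dep}}}
\newcommand{\DKar}{\overleftarrow{\mathcal D}_{\mathrm{Kar}}}

\title{Simply Typed Reverse-Mode Automatic Differentiation with Strictly
Positive Types: Fixed Points via Idempotent Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simply Typed Reverse-Mode AD with Strictly Positive Types}
\institute{}

\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
Lucatelli Nunes, Simm, and V\'ak\'ar showed that splitting idempotents lets a
nondependent target language express reverse-mode automatic differentiation for
products, variants, and functions. For inductive and coinductive types, the
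established version of this transformation uses dependent linear fixed-point
types, and it excludes recursion through a function space.

We extend the nondependent semantics to all strictly positive inductive and
coinductive types, with arbitrary nesting. We prove that a Cauchy-complete
bicartesian closed category has all these types as soon as it has the
unlabelled trees
$$
\Tree(P)=\mu X.\,1+(P\To X).
$$
Trees carry no cotangents. It follows that the idempotent completion of an
ordinary reverse target with primal sums has all strictly positive types
exactly when the completion of its primal category has trees. No new linear
type former is needed.

For total programs with differentiable primitives, we prove that the resulting
backpropagator computes the transposed derivative whenever the input and output
types contain no real type in the domain of a function type. This covers
streams and infinitely branching data, where the cotangent spaces are infinite
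dimensional.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reverse-mode automatic differentiation (AD) pairs a program with a
backpropagator, which maps output cotangents to input cotangents. When the input
is a list, a tree, or a stream, its cotangent space has one coordinate for each
real number stored in it. A typed account of AD must therefore handle
cotangent spaces of unbounded or infinite dimension that vary with the shape of
a value.

Combinatory Homomorphic Automatic Differentiation (CHAD) defines AD as a
structure-preserving functor on syntax. Basic CHAD treats products and functions
in a simply typed target $\TT=\Sigma_{\CT}\LT^{\mathrm{op}}$, built from a
category $\CT$ of primal types and an indexed category $\LT$ of linear
types~\cite{VS22}. Expressive CHAD adds variants, inductive types, and
coinductive types, using dependent linear types and their fixed
points~\cite{LV23}. Lucatelli Nunes, Simm, and V\'ak\'ar recently removed this
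dependency for variants~\cite{LSV26}. They proved a criterion that gives
$$
\Kar\bigl(\Copow(\Vectop)\bigr)\simeq\Fam(\Vectop),
$$
so that a family of cotangent spaces amounts to one ambient space with a family
of projectors. They also showed that the Karoubi envelope $\Kar(\TT)$ is
bicartesian closed when $\CT$ has finite coproducts. Their correctness theorem
applies to inputs and outputs built from Euclidean spaces by finite products
and sums.

That equivalence concerns the concrete model. It does not produce recursive
types in a syntactic target, which need not have infinite coproducts or
equalizers. Our main observation is that idempotents produce them, starting from
the types $\Tree(P)=\mu X.\,1+(P\To X)$ alone. For a strictly positive functor
$F$, we find objects $P$, $S$, and $D$ such that $\nu F$ and $\mu F$ are
retracts of, respectively,
$$
\List(P)\To S
\qquad\text{and}\qquad
\Tree(P)\times\bigl(\List(P)\To S\times D\bigr).
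$$
Here a list is the address of a node, $S$ is the type of node labels, the tree
bounds the recursion, and $D$ supplies a default value where that bound runs
out. The construction is natural in parameters, so it can be nested. Since an
unlabelled tree has zero cotangent space, all the recursion needed for AD takes
place in the primal language.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that every Cauchy-complete bicartesian closed category with trees
has all strictly positive types, and that bicartesian closed functors between
such categories preserve these types if they preserve trees
(Theorem~\ref{thm:elim}). The corresponding existence theorem of Abbott,
Altenkirch, and Ghani assumes dependent products, disjoint coproducts, and
W-types~\cite{AAG05}.
\item For a basic CHAD target with primal sums, we prove that $\Kar(\TT)$ has all
strictly positive types if and only if $\Kar(\CT)$ has trees
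(Theorem~\ref{thm:target}). This yields nondependent CHAD for a source language
that contains those of~\cite{LSV26} and~\cite{LV23}, as well as types such as
$\mu X.\,\real+(\real\To X)$ that neither allows.
\item For differentiable primitives and the standard concrete semantics, we
extend the comparison and ambient correctness theorems of~\cite{LSV26} to this
language (Theorems~\ref{thm:comparison} and~\ref{thm:ambient}). Correctness
holds for all inputs and outputs with no real type in the domain of a function
type, including coinductive ones.
\end{enumerate}

Section~\ref{sec:basic} fixes the languages, Section~\ref{sec:fixed} constructs
the fixed points, Section~\ref{sec:transformation} derives the transformation,
and Section~\ref{sec:correctness} shows that it is correct.
Appendix~\ref{app:native} treats targets with native recursive types.
Appendix~\ref{app:criterion} sharpens the family-completion criterion
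of~\cite{LSV26} by dropping its requirement that the equivalence extend the
inclusion of constant families.

\section{Strictly positive types and the fixed-point obstruction}
\label{sec:basic}

We describe the source language by its universal property and recall the
ordinary target. We then explain why the existing construction of recursive
types does not apply to them.

\subsection{The source language and its interpretations}

Over a set of ground types $o$, the \emph{strictly positive types} are
$$
\tau::=X\mid o\mid 0\mid 1\mid\tau\times\tau\mid\tau+\tau\mid\pi\To\tau
\mid\mu X.\tau\mid\nu X.\tau,
$$
where the \emph{arity} $\pi$ is a strictly positive type with no free variables.

Let $\cK$ be bicartesian closed, with an object chosen for each ground type. A
type in $n$ variables denotes a functor $\sem\tau:\cK^n\to\cK$, provided that the
parameterized initial algebras and final coalgebras interpreting $\mu$ and $\nu$
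exist. We say that $\cK$ \emph{has strictly positive types} if they exist for all
types and all choices of ground objects.

A functor $\Phi:\cK\to\cK'$ is \emph{bicartesian closed} if its canonical
comparison maps for finite products, finite coproducts, and exponentials are
invertible. Interpret the ground types in $\cK'$ by their images. Then $\Phi$
\emph{preserves strictly positive types} if the comparisons extend, by induction
on $\tau$, to isomorphisms $\Phi\sem\tau\cong\sem\tau'\Phi^n$. At $\mu X.\sigma$
this means that the image of the initial algebra, transported along the
comparison for $\sigma$, is initial. The condition at $\nu$ is dual.

The source category $\Syn$ has as objects the closed types over the ground
types $\real^n$. Its arrows are generated by primitives
$\real^{n_1}\times\dots\times\real^{n_l}\to\real^m$, the bicartesian closed
operations, the functorial actions of types, and the constructors, folds,
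destructors, and unfolds. They are taken modulo the laws that express the
universal properties. Thus an interpretation of the ground types and primitives
in a category with strictly positive types extends to a structure-preserving
functor on $\Syn$, uniquely up to canonical isomorphism. The types
of~\cite{LSV26} are those without $\mu$ and $\nu$. The types of~\cite{LV23} are
those in which every function type is closed.

\subsection{The ordinary target and the obstruction}

\paragraph{Target assumption.}
As in~\cite{LSV26}, let $(\CT,\LT)$ be a model of the basic CHAD target
language~\cite[Definition~5.5]{VS22} in which $\CT$ has finite coproducts. In
particular, $\CT$ is bicartesian closed, and the categories $\LT(A)$ have the
same objects and have finite biproducts stable under reindexing.

An object of $\TT=\Sigma_{\CT}\LT^{\mathrm{op}}$ is a pair $(A,V)$ of a primal
and a linear type. An arrow $(f,f^*):(A,V)\to(B,W)$ consists of $f:A\to B$ and a
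linear map $f^*_a:W\to V$ with a parameter $a:A$. Composition is given by
$(gf)^*_a=f^*_ag^*_{f(a)}$. The category $\TT$ is cartesian
closed~\cite[Theorem~6.2]{VS22}, with
\begin{equation}\label{eq:exp}
(A,V)\To(B,W)=\bigl(A\To(B\times(W\multimap V)),\ {!A}\otimes W\bigr).
\end{equation}
In the concrete model, ${!A}\otimes W$ is the direct sum $\bigoplus_{a\in A}W$.

A category is \emph{Cauchy complete} if its idempotents split. The Karoubi
envelope $\Kar(\mathcal A)$ is Cauchy complete. Its objects are pairs $(A,e)$
with $e^2=e$, and its arrows $(A,e)\to(B,d)$ are the arrows $f$ with $f=dfe$. It
is bicartesian closed when $\mathcal A$ is. By~\cite[Proposition~12]{LSV26},
$\Kar(\TT)$ is also bicartesian closed, although $\TT$ need not have coproducts.
We write $\cF=\Fam(\Vectop)$ for the dependent model. Its objects are small
families of real vector spaces, and its arrows are maps of index sets together
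with backward linear maps. It is Cauchy complete and bicartesian closed, and it
has small products and coproducts~\cite{LSV26,LV23}. Smallness refers to a fixed
Grothendieck universe.

Expressive CHAD constructs a fixed point first in the primal category and then
in the linear fibre over it~\cite[Section~6]{LV23}. The second step needs fixed
points of dependent linear types, which the ordinary target lacks. The first
step needs the primal part of a functor to depend only on the primal part of its
argument. By~\eqref{eq:exp}, this fails for $(A,V)\To-$, because $W$ occurs in
the primal component. The same failure occurs in $\cF$. We avoid both steps by
reducing every fixed point to one with $W=0$.

\section{Fixed points from Cauchy completeness}
\label{sec:fixed}

The reduction does not involve differentiation, so we carry it out in the
following setting.

\begin{definition}
A bicartesian closed category \emph{has trees} if, for each object $P$, the
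functor $H_P=1+(P\To-)$ has an initial algebra $\Tree(P)$. Its constructors are
written $\leaf$ and $\node$. A \emph{tree category} is a Cauchy-complete
bicartesian closed category with trees. A \emph{tree functor} is a bicartesian
closed functor between tree categories that preserves these initial algebras.
\end{definition}

We calculate in the internal simply typed $\lambda$-calculus. Iteration may use
parameters: for $b:\Gamma\to A$ and $c:\Gamma\times(P\To A)\to A$, there is a
unique $h:\Gamma\times\Tree(P)\to A$ with
$$
h(\gamma,\leaf)=b(\gamma),
\qquad
h(\gamma,\node\,g)=c\bigl(\gamma,\lambda p.\,h(\gamma,g\,p)\bigr).
$$
This follows by applying initiality to $\Gamma\To A$. The same holds for lists
once they are constructed.

\subsection{Natural folds and flat terms}

The first lemma is a form of the standard fact that a cone over an identity
functor yields an initial object by splitting an idempotent;
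compare~\cite[Section~X.1]{ML98} and~\cite{Wadler90}. A \emph{natural fold} for
an endofunctor $F$ is an algebra $(W,w)$ with homomorphisms
$\varphi_{(A,a)}:(W,w)\to(A,a)$, one for each $F$-algebra, such that
$h\varphi_{(A,a)}=\varphi_{(B,b)}$ for every homomorphism $h:(A,a)\to(B,b)$. A
\emph{natural unfold} is the dual notion.

\begin{lemma}[Splitting a natural fold]
\label{lem:cone}
Let $F$ be an endofunctor of a Cauchy-complete category, with a natural fold
$(W,w,\varphi)$. Let $\iota:G\to F$ and $\rho:F\to G$ be natural transformations
with $\rho\iota=1$. Then
$$
\varepsilon=\varphi_{(W,\,w\iota_W\rho_W)}:W\longrightarrow W
$$
is idempotent. If $W\xrightarrow{q}I\xrightarrow{m}W$ splits it, then
$(I,\,qw\iota_WG(m))$ is an initial $G$-algebra. Dually, a natural unfold for $F$
yields a final $G$-coalgebra.
\end{lemma}

\begin{proof}
Put $w'=w\iota_W$. For a $G$-algebra $(A,a)$, put
$\chi_A=\varphi_{(A,a\rho_A)}$. Then
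$$
\chi_Aw'=a\rho_AF(\chi_A)\iota_W=aG(\chi_A),
$$
so $\chi_A$ is a $G$-homomorphism out of $(W,w')$. A $G$-homomorphism
$h:(A,a)\to(B,b)$ is an $F$-homomorphism $(A,a\rho_A)\to(B,b\rho_B)$, so
$h\chi_A=\chi_B$. Taking $h=\chi_W=\varepsilon$ gives
$\varepsilon^2=\varepsilon$.

Since $\varepsilon w'=w'G(\varepsilon)$, both $q$ and $m$ are homomorphisms for
the stated structure on $I$. Thus $\chi_Am:I\to A$ is a homomorphism. If $f$ is
another, then $fq=fq\varepsilon=\chi_A$, and so $f=\chi_Am$.
\qed
\end{proof}

\begin{lemma}[Lists]
\label{lem:lists}
In a tree category, each functor $1+P\times-$ has an initial algebra $\List(P)$.
Tree functors preserve it.
\end{lemma}

\begin{proof}
The object $N=\Tree(1)$ is a natural numbers object. Make
$L=N\times(N\To1+P)$ an algebra with constant $(0,\lambda k.\,\mathsf{inl}\,{*})$
and operation $(p,(n,f))\mapsto(n+1,f')$, where $f'(0)=\mathsf{inr}\,p$ and
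$f'(k+1)=f(k)$. For an algebra $(A,b,c)$, iteration into $(N\To1+P)\To A$ defines
$\varphi_A:L\to A$ by $\varphi_A(0,f)=b$ and
$$
\varphi_A(n+1,f)=
\begin{cases}
b,&f(0)=\mathsf{inl}\,{*},\\
c\bigl(p,\varphi_A(n,\lambda k.\,f(k+1))\bigr),&f(0)=\mathsf{inr}\,p.
\end{cases}
$$
These equations make $\varphi_A$ a homomorphism. For a homomorphism $h:A\to B$,
the map $h\varphi_A$ satisfies the equations defining $\varphi_B$. Hence
$\varphi$ is a natural fold, and Lemma~\ref{lem:cone} applies with $G=F$. A tree
functor preserves $L$, its algebra structure, the map $\varphi_L$, and the
splitting of that map.
\qed
\end{proof}

We write $\nil$ and $p\cons u$ for the list constructors. Appending an element is
defined by $\nil\cdot p=p\cons\nil$ and $(p'\cons u)\cdot p=p'\cons(u\cdot p)$.

To nest fixed points we need constructions that are natural in type parameters.
We obtain this by working in a restricted calculus. The \emph{flat types} are
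$$
F::=X\mid o\mid0\mid1\mid F\times F\mid F+F\mid P\To F\mid\List(P)\mid\Tree(P),
$$
where $P$ is a closed flat type. A \emph{flat term} is a $\lambda$-term, with
products, sums, and the constructors and iterators of lists and trees, in which
every variable and subterm has a flat type. We write $f:F\to G$ for a flat term
of type $G$ with one free variable of type $F$; the type $F\To G$ need not be
flat. When stated, a term may also use \emph{operation symbols} $a:F\to G$.

Flat terms are closed under substitution of flat types for type variables and
of flat terms for operation symbols. The functorial action of a flat type on a
flat term is flat. Case analysis on a list is flat as well, since the inverse of
the structure map is defined by iteration.

\begin{lemma}[Naturality of flat terms]
\label{lem:natural}
Let $\cK$ be a tree category and $J$ a category. Interpret type variables by
functors $J\to\cK$, ground types by constant functors, flat type formers
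pointwise, and operation symbols by natural transformations. Then the pointwise
interpretation of every flat term is a natural transformation. Moreover, tree
functors preserve the interpretations of flat types and terms.
\end{lemma}

\begin{proof}
Use induction on terms. Products, coproducts, and distributivity maps are
natural. Since a closed type $P$ denotes a constant functor, the adjunction
$-\times P\dashv P\To-$ lifts to $[J,\cK]$. This covers abstraction and
application. Constructors are constant natural transformations.

Let $h_j:\Gamma_j\times\Tree(P)\to A_j$ be defined by iteration from natural $b$
and $c$, and let $v:j\to j'$. Both $A(v)h_j$ and $h_{j'}(\Gamma(v)\times1)$ solve
the iteration equations with data $b_{j'}\Gamma(v)$ and
$c_{j'}(\Gamma(v)\times1)$, so they are equal. The argument for lists is the same.

Finally, a tree functor preserves all flat type formers, by
Lemma~\ref{lem:lists}. It preserves iterators because it preserves the equations
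that determine them.
\qed
\end{proof}

\subsection{Positions and default values}

In this subsection and the next, $F$ is a flat type in variables $X,\vec Y$. We
suppress $\vec Y$ and write $F(A)$ for substitution of $A$ for $X$. The type of
\emph{shapes} is $S=F(1)$, and $\sh:F(X)\to S$ is the action of $F$ on $X\to1$.

\begin{lemma}[Ambient positions]
\label{lem:getput}
There are a closed flat type $P$ and flat terms
$$
\Get:X\times F(X)\to(P\To X),
\qquad
\Put:S\times(P\To X)\to F(X)
$$
such that, for every arrow $f:A\to B$ in a tree category and variables $x:A$ and
$z:F(A)$,
\begin{equation}\label{eq:getput}
\Put\bigl(\sh\,z,\ \lambda p.\,f(\Get(x,z)\,p)\bigr)=F(f)(z).
\end{equation}
\end{lemma}

\begin{proof}
By naturality of $\Put$, it suffices to obtain $\Put(\sh\,z,\Get(x,z))=z$. We use
induction on $F$. If $X$ does not occur in $F$, take $P=0$ and $\Put(s,g)=s$. If
$F=X$, take $P=1$, $\Get(x,z)\,{*}=z$, and $\Put(s,g)=g\,{*}$.

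For $F_1\times F_2$ and $F_1+F_2$, take $P=P_1+P_2$, and write $g_i$ for the
restriction of $g:P\To X$ to $P_i$. For the product, put
$$
\begin{aligned}
\Get(x,(z_1,z_2))(\mathsf{in}_i\,p)&=\Get_i(x,z_i)\,p,\\
\Put((s_1,s_2),g)&=(\Put_1(s_1,g_1),\Put_2(s_2,g_2)).
\end{aligned}
$$
For the sum, put $\Put(\mathsf{in}_i\,s,g)=\mathsf{in}_i\,\Put_i(s,g_i)$ and
$$
\Get(x,\mathsf{in}_i\,z)(\mathsf{in}_j\,p)=
\begin{cases}
\Get_i(x,z)\,p,&i=j,\\
x,&i\neq j.
\end{cases}
$$
For $Q\To F_1$, take $P=Q\times P_1$ and put
$$
\Get(x,z)(q,p)=\Get_1(x,z\,q)\,p,
\qquad
\Put(s,g)=\lambda q.\,\Put_1(s\,q,\lambda p.\,g(q,p)).
$$
In each case the equation follows from the induction hypothesis and the
$\eta$-law of the type former.
\qed
\end{proof}

The argument $x$ fills the positions that $z$ does not use. For an inductive type
there may be no such element: $\mu X.\,Q\To X$ is inhabited in $\Set$ only when
$Q$ is empty. We therefore need a flat type that expresses when $\mu F$ is
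inhabited. The next proof is the elimination procedure of Ghilardi, Gouveia, and
Santocanale for strongly positive intuitionistic
formulas~\cite[Sections~3 and~5]{GGS}. We give it in full because we need its
derivations to be flat terms.

\begin{lemma}[Default values]
\label{lem:default}
There are a flat type $D$ not containing $X$, a flat term $\beta:F(D)\to D$, and
a flat term $\dflt:D\to X$ that uses one operation symbol $a:F(X)\to X$.
\end{lemma}

\begin{proof}
Write $\Gamma\vdash G$ if there is a flat term of type $G$ in a context with flat
types $\Gamma$. Call an $X$-free flat type $D$ a \emph{bound} for $F$ if
\begin{enumerate}
\item[(i)] $F(D)\vdash D$ without operation symbols, and
\item[(ii)] $\Gamma,F\vdash X$ implies $\Gamma,D\vdash X$, for every $\Gamma$ and
over every set of operation symbols.
\end{enumerate}
It suffices to find a bound, since $a$ gives $F\vdash X$.

An $X$-free type is a bound for itself. If $D_1$ and $D_2$ are bounds for $F_1$
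and $F_2$, then $D_1\times D_2$ is a bound for $F_1\times F_2$. Indeed, (i)
follows from $F_i(D_1\times D_2)\vdash F_i(D_i)$. For (ii), pass from
$\Gamma,F_1,F_2\vdash X$ to $\Gamma,D_1,F_2\vdash X$ and then to
$\Gamma,D_1,D_2\vdash X$.

Call a type \emph{disjunctive} if it is generated by
$$
G::=X\mid B+G\mid G+G\mid Q\To G,
$$
where $B$ is $X$-free and $Q$ is closed. Distributing $+$ and $Q\To-$ over
products shows that every flat type is interderivable, without operation
symbols, with a product of $X$-free and disjunctive types. Types related in this
way have the same bounds. It remains to bound a disjunctive type $G$.

Let $Q_G$ be the product of the types $Q$, and $B_G$ the sum of the types $B$,
used in generating $G$. We claim that
\begin{enumerate}
\item[(a)] $B_G+X\vdash G$ and $Q_G,G\vdash B_G+X$, without operation symbols;
\item[(b)] $\Gamma,G\vdash X$ implies $\Gamma,Q_G\To X\vdash X$.
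\end{enumerate}
Claim (a) is a direct induction. At $Q\To G'$, its two parts use a constant
function and an application, respectively.

For (b), fix $\Gamma$ and call $Q$ \emph{removable} if $\Gamma,Q\To X\vdash X$.
Removable types are closed under finite products, by currying. Each immediate
disjunctive subexpression $G'$ of $G$ satisfies $G'\vdash G$, so $Q_{G'}$ is
removable by induction. If $G=Q\To G'$, then (a) gives $X\vdash G'$ and hence
$Q\To X\vdash G$, so $Q$ is removable too. This proves (b).

Put $D=Q_G\To B_G$. Substituting $D$ for $X$ in (a) gives $Q_G,G(D)\vdash B_G+D$.
Since $Q_G,D\vdash B_G$, we obtain $G(D)\vdash D$. If $\Gamma,G\vdash X$, then
$\Gamma,B_G\vdash X$ by (a). Hence $\Gamma,D\vdash Q_G\To X$, and (b) gives
$\Gamma,D\vdash X$.
\qed
\end{proof}

\subsection{Ambient coalgebras and algebras}

We now build a natural unfold and a natural fold on flat carriers. The first
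carrier is that of the final Moore automaton~\cite{MA86}. It needs no default
type, because the current state can fill the unused positions.

\begin{proposition}[Ambient coalgebra]
\label{prop:nu}
Put $M=\List(P)\To S$. There are a flat term $\omega:M\to F(M)$ and a flat term
$\psi:X\to M$, using an operation symbol $c:X\to F(X)$, that define a natural
unfold for $F$ in every tree category and at all values of $\vec Y$.
\end{proposition}

\begin{proof}
Put $\Next(x,p)=\Get(x,c\,x)\,p$, and define
$$
\begin{aligned}
\run(x,\nil)&=x,
&\run(x,p\cons u)&=\Next(\run(x,u),p),\\
\psi(x)&=\lambda u.\,\sh(c(\run(x,u))),\quad
&\omega(\ell)&=\Put\bigl(\ell\,\nil,\ \lambda p.\lambda u.\,\ell(u\cdot p)\bigr).
\end{aligned}
$$
We have $\run(x,u\cdot p)=\run(\Next(x,p),u)$, since both sides solve the same
iteration equations in $u$. By~\eqref{eq:getput},
$$
\omega(\psi\,x)
=\Put\bigl(\sh(c\,x),\ \lambda p.\,\psi(\Next(x,p))\bigr)
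=F(\psi)(c\,x).
$$
So $\psi$ is a homomorphism. For naturality, apply Lemma~\ref{lem:natural} with
$J$ the category of $F$-coalgebras, $X$ the forgetful functor, $c$ the structure
map, and $\vec Y$ constant.
\qed
\end{proof}

\begin{proposition}[Ambient algebra]
\label{prop:mu}
Put $W=\Tree(P)\times(\List(P)\To S\times D)$. There are a flat term
$w:F(W)\to W$ and a flat term $\varphi:W\to X$, using an operation symbol
$a:F(X)\to X$, that define a natural fold for $F$ in every tree category and at
all values of $\vec Y$.
\end{proposition}

\begin{proof}
For $\ell:\List(P)\To S\times D$, write $\ell_1,\ell_2$ for its two components,
and put $\ell/p=\lambda u.\,\ell(p\cons u)$. Iteration into the flat type
$\List(P)\To X$, with parameter $\ell$, defines
$$
\begin{aligned}
h(\ell,\leaf)&=\lambda u.\,\dflt(\ell_2\,u),\\
h(\ell,\node\,g)&=\lambda u.\,
a\bigl(\Put(\ell_1\,u,\ \lambda p'.\,h(\ell,g\,p')(u\cdot p'))\bigr).
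\end{aligned}
$$
Put $\varphi(t,\ell)=h(\ell,t)\,\nil$. Since
$(p\cons u)\cdot p'=p\cons(u\cdot p')$, the map
$t\mapsto\lambda u.\,h(\ell,t)(p\cons u)$ solves the equations defining
$h(\ell/p,-)$. The two maps are therefore equal, which gives
\begin{equation}\label{eq:phi}
\varphi(\node\,g,\ell)
=a\bigl(\Put(\ell_1\,\nil,\ \lambda p.\,\varphi(g\,p,\ell/p))\bigr).
\end{equation}

To define $w$, let $\mathsf{root}:W\to D$ send $(t,\ell)$ to $\ell_2\,\nil$.
Given $z:F(W)$, put
$$
y=\bigl(\sh\,z,\ \beta(F(\mathsf{root})\,z)\bigr):S\times D,
\qquad
v=\Get\bigl((\leaf,\lambda u.\,y),\,z\bigr):P\To W.
$$
Define $\ell$ by $\ell\,\nil=y$ and $\ell(p\cons u)=\pi_2(v\,p)\,u$, and set
$$
w(z)=\bigl(\node(\lambda p.\,\pi_1(v\,p)),\ \ell\bigr).
$$
Then $\ell/p=\pi_2(v\,p)$. Equations~\eqref{eq:phi} and~\eqref{eq:getput} give
$$
\varphi(w\,z)
=a\bigl(\Put(\sh\,z,\ \lambda p.\,\varphi(v\,p))\bigr)
=a(F(\varphi)\,z).
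$$
So $\varphi$ is a homomorphism. Naturality follows from Lemma~\ref{lem:natural},
with $J$ the category of $F$-algebras.
\qed
\end{proof}

\subsection{Elimination of nested fixed points}

Both carriers are flat in $\vec Y$, and Lemma~\ref{lem:cone} applies to every
retract of $F$. Retracts of flat functors are therefore closed under $\mu$ and
$\nu$.

\begin{theorem}[Strictly positive types from trees]
\label{thm:elim}
Every tree category has strictly positive types, and every tree functor
preserves them. More precisely, for each strictly positive type $\tau$ there are
a flat type $\tau^\flat$, with no new free variables, and a flat term
$\varepsilon_\tau:\tau^\flat\to\tau^\flat$ with the following property. In every
tree category, $\varepsilon_\tau$ is a natural idempotent that splits through
$\sem\tau$.
\end{theorem}

\begin{proof}
By induction on $\tau$, we construct these data and a natural splitting
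$\tau^\flat\xrightarrow{q_\tau}\sem\tau\xrightarrow{m_\tau}\tau^\flat$.
Variables, ground types, $0$, and $1$ are flat, with identity idempotent.
Products and sums are treated componentwise. For $\pi\To\sigma$, the type
$\pi^\flat$ is closed, so $\pi^\flat\To\sigma^\flat$ is flat. Its idempotent is
$h\mapsto\varepsilon_\sigma h\varepsilon_\pi$, which is split by
$h\mapsto q_\sigma hm_\pi$ and $h\mapsto m_\sigma hq_\pi$.

Let $\tau=\mu X.\sigma$. Apply Proposition~\ref{prop:mu} to $F=\sigma^\flat$ and
put $\tau^\flat=W$. Obtain $\varepsilon_\tau$ from $\varphi$ by substituting $W$
for $X$ and $w\circ\varepsilon_\sigma[W/X]$ for $a$. At each value of $\vec Y$,
this is the idempotent of Lemma~\ref{lem:cone} for the retract $G=\sem\sigma$ of
$F$. Its splitting object is thus an initial $\sem\sigma$-algebra, with structure
map
\begin{equation}\label{eq:in}
q_\tau\circ w\circ m_\sigma\circ\sem\sigma(m_\tau).
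\end{equation}
By Lemma~\ref{lem:natural}, $\varepsilon_\tau$ and $w$ are natural in $\vec Y$.
Hence the splitting objects form a functor for which $q_\tau$, $m_\tau$,
and~\eqref{eq:in} are natural. Naturality of~\eqref{eq:in} identifies this functor
with the parameterized initial algebra $\sem\tau$.

For $\tau=\nu X.\sigma$, put $\tau^\flat=M$ as in Proposition~\ref{prop:nu}.
Obtain $\varepsilon_\tau$ from $\psi$ by substituting $M$ for $X$ and
$\varepsilon_\sigma[M/X]\circ\omega$ for $c$. The same argument applies, using
the dual part of Lemma~\ref{lem:cone}.

Now let $\Phi:\cK\to\cK'$ be a tree functor, and mark the data in $\cK'$ with
primes. By Lemma~\ref{lem:natural}, we may identify $\Phi\tau^\flat$ and
$\Phi\varepsilon_\tau$ with $\tau^\flat$ and $\varepsilon_\tau$ interpreted at
$\Phi\vec Y$. Then $\Phi\sem\tau$ and $\sem\tau'\Phi^n$ split the same
idempotent, so $\theta_\tau=q'_\tau\circ\Phi m_\tau$ is a natural isomorphism
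between them that commutes with the splitting maps.

We check by induction that $\theta_\tau$ is the required comparison. For
products, sums, and exponentials this follows from naturality of the canonical
comparison maps. At $\mu X.\sigma$, the structure map is~\eqref{eq:in} in both
categories, and $\Phi$ preserves $w$. Thus $\theta_\tau$ is an isomorphism from
the image algebra, transported along $\theta_\sigma$, to the initial algebra in
$\cK'$. The case of $\nu$ is dual.
\qed
\end{proof}

\begin{remark}
The hypothesis on trees is necessary, since trees are themselves strictly
positive types. Strict positivity cannot be weakened to positivity: $\Set$ is a
tree category in which $(X\To2)\To2$ has no fixed point. Every Heyting algebra is
also a tree category, with $\Tree(P)=\top$. In that case Theorem~\ref{thm:elim}
reduces to the strictly positive case of intuitionistic fixed-point
elimination~\cite{GGS,Ruitenburg84}.
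\end{remark}

\section{A simply typed transformation for strictly positive types}
\label{sec:transformation}

By Theorem~\ref{thm:elim}, the source language can be interpreted in $\Kar(\TT)$
once that category has trees. We show that it inherits them from the primal
category, and then apply the universal property of the source.

\subsection{Trees in the completed target}

We use the following result of Hermida and Jacobs~\cite{HJ98}. Let $L\dashv R$,
and let $F$ and $G$ be endofunctors with a natural isomorphism $GL\cong LF$. Then
the induced functor from $F$-algebras to $G$-algebras has a right adjoint, and so
preserves initial algebras. The right adjoint equips $RB$ with the transpose of
$LFRB\cong GLRB\to GB\to B$. We refer to this result and its dual as
\emph{adjoint lifting}.

A \emph{zero section} of a functor $U:\cK'\to\cK$ is a functor $Z$ with $UZ=1$
such that $U$ induces bijections
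$$
\cK'(ZB,E)\cong\cK(B,UE),
\qquad
\cK'(E,ZB)\cong\cK(UE,B).
$$
Then $Z$ is fully faithful and is both left and right adjoint to $U$. An object
isomorphic to some $ZB$ is called \emph{null}.

The projection $\TT\to\CT$ has the zero section $B\mapsto(B,0)$, because $0$ is a
zero object in every fibre. Applying $\Kar$ gives a zero section of
$U:\Kar(\TT)\to\Kar(\CT)$. Likewise, the families of zero spaces give a zero
section of the index-set functor $U':\cF\to\Set$.

\begin{lemma}[Trees have zero cotangents]
\label{lem:zero}
Let $U:\cK'\to\cK$ be a functor between Cauchy-complete bicartesian closed
categories, with a zero section $Z$.
\begin{enumerate}
\item If $E$ is null, then $P\To E$ is null and the canonical map
$U(P\To E)\to(UP\To UE)$ is invertible.
\item An $H_P$-algebra with null carrier $E$ is initial if and only if the induced
$H_{UP}$-algebra on $UE$ is initial.
\item $\cK'$ has trees if and only if $\cK$ does, and then
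$\Tree(P)\cong Z\,\Tree(UP)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $U$ and $Z$ preserve finite products and coproducts. There are natural
bijections
$$
\begin{aligned}
\cK'(E',P\To ZB)&\cong\cK'(E'\times P,ZB)\cong\cK(UE'\times UP,B)\\
&\cong\cK(UE',UP\To B)\cong\cK'(E',Z(UP\To B)).
\end{aligned}
$$
They give an isomorphism $P\To ZB\cong Z(UP\To B)$, whose image under $U$ is the
canonical map. This proves (1) and gives $H_PZ\cong ZH_{UP}$.

Thus $Z$ lifts to a fully faithful functor $\bar Z$ on algebras, whose essential
image consists of the algebras with null carrier. By adjoint lifting, $\bar Z$
has a right adjoint $\bar U$. Hence $\bar Z$ both reflects and preserves initial
objects. This proves (2) and shows that $\cK'$ has the stated trees if $\cK$ has
trees.

Conversely, let $I$ be an initial $H_{ZA}$-algebra. The counit
$\bar Z\bar UI\to I$ has a section, by initiality. The resulting idempotent comes
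from an idempotent on $\bar UI$, and the latter splits because $\cK$ is Cauchy
complete. So $I$ has null carrier, and (2) gives an initial $H_A$-algebra.
\qed
\end{proof}

\begin{lemma}[Completion of trees]
\label{lem:kartrees}
If $I$ is an initial algebra or a final coalgebra of an endofunctor $F$ of
$\mathcal A$, then $(I,1)$ is one for $\Kar(F)$. If $\mathcal A$ is bicartesian
closed and has trees, then $\Kar(\mathcal A)$ is a tree category. In that case, a
bicartesian closed functor from $\mathcal A$ to a tree category extends to a tree
functor on $\Kar(\mathcal A)$ if it preserves trees.
\end{lemma}

\begin{proof}
Let $(I,i)$ be initial, and let $((A,e),a)$ be a $\Kar(F)$-algebra. The unique
$F$-homomorphism $h:(I,i)\to(A,a)$ satisfies $ehi=eaF(h)=aF(h)=hi$. Since $i$ is
invertible, $eh=h$, so $h$ is a Karoubi arrow. This proves initiality, and
finality is dual.

In particular, $H_{(P,1)}$ has an initial algebra, and hence a natural fold. The
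functor $H_{(P,e)}$ is a natural retract of $H_{(P,1)}$, so Lemma~\ref{lem:cone}
gives it an initial algebra. The extension of a functor as in the statement is
bicartesian closed. It preserves the initial $H_{(P,1)}$-algebra, its folds, and
the retraction. It therefore preserves the idempotent and the algebra of
Lemma~\ref{lem:cone}.
\qed
\end{proof}

\begin{theorem}[Fixed-point criterion for the completed target]
\label{thm:target}
Under the target assumption, the following are equivalent.
\begin{enumerate}
\item The bicartesian closed category $\Kar(\TT)$ has strictly positive types.
\item The category $\Kar(\CT)$ has trees.
\end{enumerate}
Both hold if $\CT$ has trees.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:elim}, (1) holds exactly when $\Kar(\TT)$ has trees. By
Lemma~\ref{lem:zero}, this is equivalent to (2). The last claim follows from
Lemma~\ref{lem:kartrees}.
\qed
\end{proof}

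\subsection{The completed interpretation}

From now on, assume that $\CT$ has trees.

\begin{corollary}[Nondependent reverse interpretation]
\label{cor:dkar}
Send $\real^n$ to $((\real^n,\real^n),1)$, and send each primitive to its primal
term paired with its backpropagator. This assignment extends to a
structure-preserving functor
$$
\DKar:\Syn\longrightarrow\Kar(\TT),
$$
uniquely up to canonical isomorphism. The ambient cotangent type of $\DKar(\tau)$
can be chosen to be built from $0$ and $\real^n$ by $\oplus$ and ${!A}\otimes-$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:target} and the universal property of $\Syn$ give the functor.
Splitting an idempotent in a Karoubi envelope leaves the ambient object
unchanged. So $\DKar(\tau)$ may be given the ambient type of $\tau^\flat$, with
lists presented as in Lemma~\ref{lem:lists}. On cotangent types, products and
sums act by $\oplus$~\cite[Proposition~12]{LSV26}, exponentials act
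by~\eqref{eq:exp}, and trees contribute $0$.
\qed
\end{proof}

Every arrow $\DKar(t)$ is an ordinary nondependent target program. As
in~\cite[Proposition~14]{LSV26}, passing to these programs preserves composition
and sends the identity of $\tau$ to the idempotent of $\DKar(\tau)$.

\begin{example}
For streams, $F=\real\times X$ has $P\cong1$ and $S\cong\real$. The flat carrier
is isomorphic to $N\To\real$, whose ambient cotangent type is
${!N}\otimes\real$. For lists, $F=1+\real\times X$ has $P\cong1$ and
$S\cong1+\real$, and one may take $D=1$. This gives $N\times(N\To1+\real)$, with
the same ambient cotangent type. For $\mu X.\,\real+(\real\To X)$, the
construction gives, up to isomorphism,
$$
\Tree(\real)\times
\bigl(\List(\real)\To(\real+1)\times(\real\To\real)\bigr).
$$
The primal and cotangent types of this carrier are computed one after the other,
although the original fixed-point equation makes each depend on the other.
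\end{example}

\section{Correctness at inductive and coinductive data types}
\label{sec:correctness}

We first compare the completed interpretation with the dependent one. We then
use a logical relation to identify its backward maps with derivatives. In both
steps, Theorem~\ref{thm:elim} reduces the preservation of fixed points to the
preservation of trees.

\subsection{Realization in the dependent model}

\paragraph{Concrete-model assumption.}
We assume a concrete interpretation of the target as
in~\cite[Section~5.1]{LSV26}. It sends primal types to sets by a bicartesian
closed functor $\mathcal S:\CT\to\Set$, sends linear types to vector spaces, and
preserves the basic CHAD type formers. The type $\real^n$ denotes $\RR^n$. Each
primitive denotes an everywhere differentiable map, and its backpropagator
denotes the transposed derivative. We also assume that $\mathcal S$ preserves
trees. The standard semantics of the target language with primal sums and trees
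satisfies these conditions.

An object of $\Kar(\TT)$ then denotes a set $A$, a vector space $V$, and an
idempotent $(r,p)$, so that $r^2=r$ and $p_ap_{r(a)}=p_a$. Sending the object to
the family $(\Fix(p_a))_{a\in\Fix(r)}$ defines the \emph{realization}
$$
\Phi:\Kar(\TT)\longrightarrow\cF.
$$
It is bicartesian closed by~\cite[Proposition~15]{LSV26}.

By Lemma~\ref{lem:zero}, $\cF$ is a tree category. The primitives and their
transposed derivatives therefore determine a structure-preserving functor
$\Ddep:\Syn\to\cF$. On the language of~\cite{LV23} it is the concrete dependent
CHAD semantics, by the universal property of that language.

\begin{theorem}[Comparison at all strictly positive types]
\label{thm:comparison}
The functor $\Phi$ preserves strictly positive types. There is a canonical
structure-preserving natural isomorphism $\Phi\DKar\cong\Ddep$.
\end{theorem}

\begin{proof}
The functor $\bar{\mathcal S}:\Kar(\CT)\to\Set$ given by
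$(A,r)\mapsto\Fix(\mathcal Sr)$ is a tree functor, by Lemma~\ref{lem:kartrees}.
We have $U'\Phi=\bar{\mathcal S}U$, and $\Phi$ preserves null objects. Thus
$\Phi\Tree(P)$ is an $H_{\Phi P}$-algebra with null carrier.

The canonical comparison maps of a composite functor are the composites of those
of its factors. Hence the induced algebra on $U'\Phi\Tree(P)$ is the image under
$\bar{\mathcal S}$ of the induced algebra on $U\Tree(P)$. The latter is initial
by Lemma~\ref{lem:zero}, and so its image is initial. By the same lemma,
$\Phi\Tree(P)$ is initial.

So $\Phi$ is a tree functor, and Theorem~\ref{thm:elim} applies. The two
interpretations of $\Syn$ preserve all the structure and agree on generators,
which gives the isomorphism.
\qed
\end{proof}

\subsection{Coordinates and logical relations}

A \emph{data type} is a closed strictly positive type in which no arity contains
a ground type. Examples are lists and streams of reals, all nestings of $\mu$
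and $\nu$ over products and sums, and $\mu X.\,\real+(N\To X)$ with
$N=\mu Y.\,1+Y$.

A type $\tau(Y_1,\dots,Y_n)$ without ground types denotes a container functor on
$\Set$~\cite{AAG05}. That is, there are a set $\Sh(\tau)$ of shapes and sets
$\Pos_i(s)$ of positions with
\begin{equation}\label{eq:container}
\sem\tau(Y_1,\dots,Y_n)\cong\coprod_{s\in\Sh(\tau)}\ \prod_{i=1}^nY_i^{\Pos_i(s)},
\end{equation}
naturally in the $Y_i$. We need this formula in two other categories. Recall
that an object $C$ is \emph{connected} if $\cK(C,-)$ preserves small coproducts.

\begin{lemma}[Container coordinates]
\label{lem:coordinates}
Let $\cK$ be a locally small tree category with small products and coproducts, in
which every object is a small coproduct of connected objects. Then the right-hand
side of~\eqref{eq:container}, formed in $\cK$, interprets $\tau$. Its structure
maps are the unique ones that every $\cK(C,-)$, with $C$ connected, sends to the
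structure maps in $\Set$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the restricted Yoneda functor from $\cK$ to presheaves on the
connected objects. It preserves small products and coproducts. It sends a
coproduct of connected objects to the corresponding coproduct of representables,
so it is fully faithful. It carries the right-hand side of~\eqref{eq:container}
to the presheaf obtained by applying the set functor $\sem\tau$ pointwise to the
$\mathcal NY_i$.

Now use induction on $\tau$. In presheaves, products, coproducts, and powers by
sets are computed pointwise. So are the initial algebras and final coalgebras of
functors that act pointwise, since the pointwise folds and unfolds are natural by
uniqueness. The structure maps lift uniquely along the fully faithful functor
$\mathcal N$, which reflects their universal properties. Finally, an arity $\pi$
is closed, so by induction it denotes the coproduct of $\Sh(\pi)$ copies of $1$.
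Exponentiation by this object is the power by $\Sh(\pi)$.
\qed
\end{proof}

The lemma applies to $\cF$, whose connected objects are the singleton families.
Given a data type $\tau$, replace each $\real^n$ by $Y^n$ and evaluate at the
interpretation of $\real$. Products in $\cF$ take direct sums of fibres, so we
obtain
$$
\sem\tau=\coprod_{s\in\Sh(\tau)}\RR^{\Pos(s)}\ \text{ in }\Set,
\qquad
\Ddep(\tau)=\bigl(T^*_\tau(x)\bigr)_{x\in\sem\tau}.
$$
Here $T^*_\tau(x)=\bigoplus_{i\in\Pos(s)}\RR$ for $x$ of shape $s$. We write
$(\delta_i)$ for its standard basis.

We now use sconing~\cite{MS92}, as in earlier correctness proofs for
AD~\cite{HSV20,LV23,VS22}. Fix $k\geq1$, and let $\underline{\RR}^k\in\cF$ be the
constant family with index set and fibre $\RR^k$. A \emph{probe} of an object $B$
of $\Set\times\cF$ is an arrow $(\RR^k,\underline{\RR}^k)\to B$. The category
$\cG_k$ has as objects the pairs $(B,R)$, where $R$ is a set of probes of $B$.
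Its arrows are those of $\Set\times\cF$ that preserve the chosen probes.

\begin{lemma}[The category of relations]
\label{lem:scone}
The category $\cG_k$ satisfies the hypotheses of Lemma~\ref{lem:coordinates}. Its
projections to $\Set$ and $\cF$ are tree functors, and they preserve the
interpretations given by that lemma.
\end{lemma}

\begin{proof}
All the structure is formed in $\Set\times\cF$ and then equipped with probes. A
product carries the tuples of chosen probes. A coproduct carries the chosen
probes of its summands. The exponential $(B,R)\To(B',R')$ carries the probes
$\gamma$ such that $\mathrm{ev}\langle\gamma,\gamma'\rangle\in R'$ for all
$\gamma'\in R$. The splitting of an idempotent on $(B,R)$ carries the image of $R$
under the retraction. In each case the universal property lifts directly.

For trees, let $P\in\cG_k$, and let $(I,i)$ be the initial algebra for the
underlying object of $P$. Send a set $R$ of probes of $I$ to the image under $i$
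of the chosen probes of $H_P(I,R)$. This operator is monotone. Let $R_0$ be its
least prefixed point, so that $(I,R_0)$ is an $H_P$-algebra. Given an algebra
$((A,R_A),a)$, let $h:I\to A$ be the underlying fold. The equation $hi=aH_P(h)$
shows that $\{\gamma\mid h\gamma\in R_A\}$ is a prefixed point, so this set
contains $R_0$. Hence $h$ is an arrow of $\cG_k$, and $(I,R_0)$ is initial.

Call the elements of $S$ and the indices of $E$ the \emph{points} of an object
$((S,E),R)$. Each probe hits a nonempty set of points. Take the least equivalence
relation that identifies any two points hit by a common probe in $R$. The object
is the coproduct of its restrictions to the equivalence classes. An arrow from
one such restriction to a coproduct sends each chosen probe into a single
summand. It therefore sends all points into one summand, and factors uniquely
through it. So the restrictions are connected.

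Both projections preserve small products and coproducts. Their left adjoints
$S\mapsto((S,0),\varnothing)$ and $E\mapsto((\varnothing,E),\varnothing)$
therefore preserve connected objects. Hence the projections preserve the objects
in Lemma~\ref{lem:coordinates} and the property that determines their structure
maps.
\qed
\end{proof}

\subsection{The ambient derivative}

For a data type $\tau$, let $A_\tau$, $\widehat T^*_\tau$, and $(r_\tau,p_\tau)$
be the set, vector space, and idempotent denoted by $\DKar(\tau)$.
Theorem~\ref{thm:comparison} identifies $\Fix(r_\tau)$ with $\sem\tau$. For
$x\in\sem\tau$, it also gives a splitting
$$
\widehat T^*_\tau\xrightarrow{\rho_{\tau,x}}T^*_\tau(x)
\xrightarrow{\iota_{\tau,x}}\widehat T^*_\tau
$$
of $p_{\tau,x}$. Write $\widehat R_t(a)$ for the backward map of the target
program $\DKar(t)$ at $a\in A_\tau$.

\begin{theorem}[Ambient correctness for strictly positive types]
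\label{thm:ambient}
Assume that $\CT$ has trees and that the target and concrete-model assumptions
hold. Let $t:\tau\to\sigma$ be an arrow of $\Syn$ between data types; its
subterms may have arbitrary types. Let $f=\sem t$ be its denotation in $\Set$.
\begin{enumerate}
\item The map $f$ sends each component $\RR^{\Pos(s)}$ into a single component
$\RR^{\Pos(s')}$. If $\gamma:\RR^k\to\RR^{\Pos(s)}$ has differentiable
coordinates, then so does $f\gamma$. In particular, $f$ is differentiable on the
component when $\Pos(s)$ and $\Pos(s')$ are finite.
\item For each $x\in\RR^{\Pos(s)}$ and $j\in\Pos(s')$, only finitely many partial
derivatives $\partial_if_j(x)$ are nonzero. Define
$$
Df(x)^{\mathsf T}:T^*_\sigma(f(x))\to T^*_\tau(x),
\qquad
\delta_j\mapsto\sum_{i\in\Pos(s)}\partial_if_j(x)\,\delta_i.
$$
Then $\Ddep(t)=(f,Df^{\mathsf T})$.
\item At $x\in\sem\tau$, the target program returns $f(x)$ and the backward map
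$$
\widehat R_t(x)=\iota_{\tau,x}\,Df(x)^{\mathsf T}\rho_{\sigma,f(x)}.
$$
This is the only linear map $h$ with $h=p_{\tau,x}hp_{\sigma,f(x)}$ and
$\rho_{\tau,x}h\iota_{\sigma,f(x)}=Df(x)^{\mathsf T}$. At an arbitrary
$a\in A_\tau$, the program returns $f(r_\tau a)$ and
$\widehat R_t(a)=p_{\tau,a}\widehat R_t(r_\tau a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In $\cG_k$, interpret $\real$ by $(\RR,\underline\RR)$ with the probes
$(\gamma,(\gamma,D\gamma^{\mathsf T}))$, for $\gamma:\RR^k\to\RR$ differentiable.
Interpret $\real^n$ by the $n$-th power of this object. By the chain rule, the
two interpretations of each primitive form an arrow of $\cG_k$. By
Lemma~\ref{lem:scone} and Theorem~\ref{thm:elim}, this assignment extends to an
interpretation of $\Syn$ whose projections are $\sem-$ and $\Ddep$. Write
$\Ddep(t)=(g,g^*)$. Then $(f,(g,g^*))$ preserves the chosen probes, for every $k$.

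By Lemmas~\ref{lem:coordinates} and~\ref{lem:scone}, the chosen probes of a data
type are exactly the pairs $(\gamma,(\gamma,\gamma^*))$ in which $\gamma$ lands
in one component, has differentiable coordinates, and satisfies
$\gamma^*_u(\delta_i)=\nabla\gamma_i(u)$. The image of such a probe is
$$
\bigl(f\gamma,\ (g\gamma,\ (\gamma^*_ug^*_{\gamma(u)})_u)\bigr).
$$
Hence $f\gamma=g\gamma$ lands in one component and has differentiable
coordinates, with
\begin{equation}\label{eq:chain}
\nabla(f_j\gamma)(u)=\sum_i\bigl(g^*_{\gamma(u)}\delta_j\bigr)_i\,\nabla\gamma_i(u).
\end{equation}
Constant probes give $f=g$. Any two points of a component lie on an affine line,
so $f$ sends that component into a single component. This proves (1); for its
last claim, take $\gamma$ to be the identity.

Now take $k=1$ and $\gamma(u)=x+u\delta_i$ in~\eqref{eq:chain}. At $u=0$ we get
$\partial_if_j(x)=(g^*_x\delta_j)_i$. Since $g^*_x\delta_j$ lies in a direct sum,
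it has finite support. This proves (2).

For (3) we argue as in~\cite[Lemma~17]{LSV26}. By (2) and
Theorem~\ref{thm:comparison}, the primal result at $x$ is $f(x)$, and
$h=\widehat R_t(x)$ satisfies
$\rho_{\tau,x}h\iota_{\sigma,f(x)}=Df(x)^{\mathsf T}$. Since $\DKar(t)$ is a
Karoubi arrow, $h=p_{\tau,x}hp_{\sigma,f(x)}$. For any $h$ with these two
properties, substituting $p=\iota\rho$ gives the displayed formula. The last
claim says that $\DKar(t)$ is unchanged by precomposition with $(r_\tau,p_\tau)$,
which holds for every Karoubi arrow.
\qed
\end{proof}

For example, an unfold defines the stream of partial products
$f(x)_n=x_0x_1\cdots x_n$. Up to the splitting maps, its backpropagator sends
$\delta_n$ to
$$
\sum_{i\leq n}\Bigl(\prod_{l\leq n,\ l\neq i}x_l\Bigr)\delta_i.
$$

\section{Related work and scope}

The closest work is~\cite{LSV26}. We take from it the completed target, its
bicartesian closed structure, the realization functor, and the argument that
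fixes an ambient backpropagator from its restriction. Its language has no
fixed-point types. Expressive CHAD has fixed points whose variables do not occur
under function types, and proves correctness for inductive data
types~\cite[Section~13]{LV23}. It discusses the removal of dependent types as an
implementation matter~\cite[Section~15.2]{LV23}. Dual-numbers AD is a different
transformation, for which recursive types are already handled without dependent
types~\cite{LV24}.

The representation of strictly positive types by W-types is due to
Dybjer~\cite{Dybjer97} and, for nested and coinductive types, to Abbott,
Altenkirch, and Ghani~\cite{AAG05}. Santocanale~\cite{Santocanale03}, van den
Berg and De Marchi~\cite{BM07}, and Schr\"oder~\cite{Schroeder08} give related
constructions in categories with dependent products or with equality and
partial functions. In these settings one can cut out the well-formed codes of
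trees as a subobject. We instead repair every code by an idempotent, in the
tradition of Scott's types as retracts~\cite{Scott76}. The default values needed
for the repair come from intuitionistic fixed-point
elimination~\cite{GGS,Ruitenburg84}. That theory concerns provability, whereas
Theorem~\ref{thm:elim} also gives the equations and uniqueness of folds and
unfolds. Initial algebras in family categories whose index sets depend on their
fibres are studied as positive inductive-recursive definitions in~\cite{GMN15}.

Our results concern total programs and strictly positive types with closed
arities. Trees are required to satisfy the uniqueness law of initial algebras.
We identify the backward map with a classical derivative only at data types. We
do not treat partial iteration~\cite{LPV25}, and we make no claim about the cost
of the encodings; efficient implementation is studied in~\cite{SV24}.

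\section{Conclusion}

Once idempotents split, unlabelled trees generate all strictly positive
inductive and coinductive types in a bicartesian closed category. Such trees
have zero cotangents, so the linear types of basic CHAD suffice for all of them.
With primal sums and trees, the ordinary target realizes the dependent semantics
and computes transposed derivatives on finite and infinite data.

\appendix

\section{Native primal types}
\label{app:native}

The general construction encodes primal values as well as cotangents. If the
primal language already has recursive types, the primal encoding can be undone
at data types. The idempotent then acts only on cotangents, as it does for the
data types of~\cite{LSV26}.

\begin{proposition}[Native presentation]
Suppose that $\CT$ has strictly positive types. Let $\tau$ be a data type, and let
$B$ be its interpretation in $\CT$. Then $\DKar(\tau)=((A,V),(r,p))$ is
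isomorphic to an object of the form $((B,V),(1,p'))$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:zero}, $Z:\Kar(\CT)\to\Kar(\TT)$ is a tree functor. By
Theorem~\ref{thm:elim}, each arity in $\tau$ therefore denotes $ZQ$, where $Q$ is
its interpretation in $\Kar(\CT)$. Since $Z\dashv U$ and $Z$ preserves products,
we have $U(ZQ\To E)\cong Q\To UE$, naturally in $E$. The functor $U$ has adjoints
on both sides. It thus preserves products and coproducts, and adjoint lifting
applies to it for both $\mu$ and $\nu$. Induction on the subexpressions of $\tau$
shows that $U\DKar(\tau)$ is the interpretation of $\tau$ in $\Kar(\CT)$.

A functor $\Kar(\CT)^n\to\Kar(\CT)$ is determined up to isomorphism by its
restriction to $\CT^n$. By the first part of Lemma~\ref{lem:kartrees} and
induction, each type therefore denotes in $\Kar(\CT)$ the extension of its
interpretation in $\CT$. Hence $(A,r)\cong(B,1)$. Choose $i:B\to A$ and
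$j:A\to B$ with $ji=1$ and $ij=r$.

Put $p'_b=p_{i(b)}$. Since $ri=i$ and $p_ap_{r(a)}=p_a$, the arrow $(1,p')$ is
idempotent. Let $\alpha=(i,p'):(B,V)\to(A,V)$ and $\alpha'=(j,p):(A,V)\to(B,V)$.
The same equations give
$$
\alpha'\alpha=(1,p'),\qquad
\alpha\alpha'=(r,p),\qquad
\alpha\circ(1,p')=\alpha,\qquad
\alpha'\circ(r,p)=\alpha'.
$$
So $\alpha$ and $\alpha'$ are mutually inverse Karoubi arrows.
\qed
\end{proof}

\section{The family-completion criterion for arbitrary equivalences}
\label{app:criterion}

Let $\kappa$ be an infinite regular cardinal. Write $\Fam_\kappa(\mathcal C)$ for
the category of families in $\mathcal C$ with fewer than $\kappa$ members, and
$\Copow_\kappa(\mathcal C)$ for its full subcategory of constant families. A
\emph{common retract host} of a family is an object of which every member is a
retract.

By~\cite[Theorem~10]{LSV26}, the inclusion of constant families extends to an
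equivalence $\Kar(\Copow_\kappa(\mathcal C))\simeq\Fam_\kappa(\mathcal C)$ if and
only if $\mathcal C$ is Cauchy complete and all $\kappa$-small families have
common retract hosts. We show that an equivalence of any kind forces these
conditions. We use two facts from~\cite[Lemmas~7 and~8]{LSV26}. First,
$\Fam_\kappa(\mathcal C)$ is Cauchy complete exactly when $\mathcal C$ is.
Second, the retracts of constant families are the families with a common retract
host.

\begin{theorem}[Criterion for arbitrary equivalences]
For a category $\mathcal C$, the following are equivalent.
\begin{enumerate}
\item Every $\kappa$-small family in $\mathcal C$ has a common retract host.
\item The canonical functor
$\Kar(\Copow_\kappa(\mathcal C))\to\Fam_\kappa(\Kar(\mathcal C))$ is an
equivalence.
\item $\Kar(\Copow_\kappa(\mathcal C))$ is equivalent to $\Fam_\kappa(\mathcal D)$
for some category $\mathcal D$.
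\end{enumerate}
Consequently, there is an equivalence of any kind between
$\Kar(\Copow_\kappa(\mathcal C))$ and $\Fam_\kappa(\mathcal C)$ if and only if
$\mathcal C$ is Cauchy complete and \textup{(1)} holds.
\end{theorem}

\begin{proof}
The category $\Fam_\kappa(\Kar(\mathcal C))$ is Cauchy complete. So the canonical
functor is an equivalence onto the full subcategory $\mathcal H$ of retracts of
objects of $\Copow_\kappa(\mathcal C)$. These are the families whose members are
all retracts of one object of $\mathcal C$. Every object of $\Kar(\mathcal C)$ is
a retract of an object of $\mathcal C$, so (1) and (2) are equivalent. Clearly
(2) implies (3).

Assume (3). The subcategory $\mathcal H$ contains all singleton families and is
closed under $E\mapsto E+E$. In both $\mathcal H$ and $\Fam_\kappa(\mathcal D)$,
an object $E$ is a singleton exactly when the canonical map
$$
\hom(E,E)+\hom(E,E)\longrightarrow\hom(E,E+E)
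$$
is bijective. Indeed, it is not injective if $E$ is empty. If $E$ has at least two
indices, it misses the arrow with identity components that sends one index to
the left and the others to the right. Thus the equivalence matches the singletons
of the two categories.

Let $(X_i)$ be a $\kappa$-small family in $\mathcal C$. By (3), its members,
regarded as singletons, have a coproduct $E$ in $\mathcal H$. For every singleton
$Y$, the map $\coprod_i\hom(Y,X_i)\to\hom(Y,E)$ is bijective, because the
corresponding statement holds in $\Fam_\kappa(\mathcal D)$. So $\hom(Y,-)$
inverts the comparison $(X_i)\to E$ in $\Fam_\kappa(\Kar(\mathcal C))$. Every
family is a coproduct of singletons, so the comparison is invertible. Hence
$(X_i)$ lies in $\mathcal H$, which proves (1).

Finally, an equivalence with $\Fam_\kappa(\mathcal C)$ gives (3). It also makes
$\Fam_\kappa(\mathcal C)$ Cauchy complete, and hence $\mathcal C$ as well. The
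converse follows from (2).
\qed
\end{proof}

\end{document}
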